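# Minimax Measure Estimation in the Barycentric Coding Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a measure can be estimated under the *barycentric coding model (BCM)*, in which it is a Wasserstein-2 barycenter of $p$ known reference measures. We assume that the references have bounded densities on a convex body in $\mathbb R^d$, and prove three main results with constants independent of $p$. First, for a measure whose density is bounded above and below, the tangent-space quadratic form of Werenski et al. (2022) is *equivalent to the squared Wasserstein distance to the barycenter*. Their quadratic program therefore projects onto the model up to a constant factor, with no compatibility or smoothness assumption. Second, every barycenter lies within $O(k^{-1/2-1/(2d)})$ of a barycenter of $k$ references in Wasserstein-1 distance. Third, for $d\ge3$ the *minimax rate* in that distance from $n$ samples is, up to a logarithm,
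$$m^{1/2-1/d}\,n^{-1/2},\qquad m=\min\{p,\ n^{d/(2d-1)}\}.$$
For densities bounded below and Lipschitz transport maps, the same formula with $m=\min\{p,\sqrt n\}$ gives the Wasserstein-2 rate. For dictionaries of polynomial size, both rates are faster than $n^{-1/4}$ in every dimension.

## 1. Introduction

Images, documents and point clouds are often modeled as probability measures, and Wasserstein barycenters describe such data in terms of a dictionary of examples (Bonneel et al., 2016; Werenski et al., 2022).

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\mathcal P_M$ be the set of probability measures on $\Omega$ with density at most $M$, and let $\Delta^p$ be the probability simplex in $\mathbb R^p$. Given *reference measures* $\mu_1,\dots,\mu_p\in\mathcal P_M$ and $\lambda\in\Delta^p$, the *barycenter* $\nu_\lambda$ is the unique minimizer of
$$G_\lambda(\nu)\triangleq\frac12\sum_{i=1}^p\lambda_iW_2^2(\nu,\mu_i).$$
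The BCM is the set $\operatorname{Bary}\triangleq\{\nu_\lambda:\lambda\in\Delta^p\}$. Its *synthesis map* is $\lambda\mapsto\nu_\lambda$, and its *analysis problem* for a measure $\mu_0$ is
$$\min_{\lambda\in\Delta^p}W_2^2(\mu_0,\nu_\lambda).\tag{1}$$

Werenski et al. (2022) replace the objective in (1) by the convex form $\lambda^TA\lambda$, where
$$A_{ij}\triangleq\int\langle T_i-\mathrm{Id},\,T_j-\mathrm{Id}\rangle\,d\mu_0$$
and $T_i$ is the optimal map from $\mu_0$ to $\mu_i$. They justify this when $\mu_0$ is exactly a barycenter, and when all the optimal maps compose to optimal maps (*compatibility*). Their statistical guarantee concerns the coordinates $\lambda$. It needs an eigenvalue gap for $A$, and its exponent vanishes as $d$ grows.

Two basic questions remain. Does the quadratic program solve (1) for a general measure? And how much does the model help in estimating the measure itself? Without a model, the minimax $W_1$ error on $\mathcal P_M$ is of order $n^{-1/d}$ for $d\ge3$ (Niles-Weed & Berthet, 2022). Both questions are delicate because $\nu_\lambda$ is defined implicitly, can vanish on parts of $\Omega$, and can spread its weight over arbitrarily many references.

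**Main Contributions:**

1. Theorem 1 shows that $\lambda^TA\lambda\asymp W_2^2(\mu_0,\nu_\lambda)$ on the whole simplex, under density bounds alone.
2. Theorem 2 bounds the error of $k$-sparse barycentric approximation, with optimal exponents.
3. Theorems 3 and 4 give an oracle inequality and identify the minimax rate of measure estimation, up to a logarithm, for all $n$ and $p$. The lower bounds use exact barycenters.

### 1.1 Related Work

The analysis problem has been studied through tangential projections (Gunsilius et al., 2024), linearized barycenters (Werenski et al., 2025) and entropic barycenters (Mallery et al., 2025). These works change the objective or the model. Do et al. (2023) formulate best $k$-term barycentric approximation and give algorithms for it. To our knowledge, none of our four theorems was previously known.

Chewi et al. (2020) prove a Polyak–Łojasiewicz inequality for Gaussian barycenters, and quadratic growth of $G_\lambda$ when the potentials from the barycenter are strongly convex. Without such regularity, Carlier et al. (2024) obtain growth of order $W_2^6$. A fourth-power estimate for bounded densities, due to Mérigot, is applied to barycenters by Han & Zhu (2026, Proposition 2.7). These estimates control distances by fractional powers of a perturbation. Sharp rates require a linear estimate that is uniform in $p$, which we prove in Proposition 1.

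Theorem 4 is a barycentric analogue of the rates of convex aggregation, which change regime at $p=\sqrt n$ (Tsybakov, 2003). The exponent $1/2+1/(2d)$ also occurs for shallow neural networks (Makovoz, 1996; Siegel & Xu, 2024), and one of our lower bounds adapts the nearly orthogonal ridge functions of Siegel and Xu. Other borrowed techniques are credited where they are used.

## 2. The Quadratic Program and the Analysis Problem

We use the following assumptions. Only **A1** is in force throughout.

**A1:** $\mu_0,\mu_1,\dots,\mu_p\in\mathcal P_M$.

**A2:** The density of $\mu_0$ is at least $\kappa>0$ on $\Omega$.

**A3:** The maps $T_1,\dots,T_p$ are $L$-Lipschitz.

On a bounded domain, the standing assumptions of Werenski et al. (2022) imply **A1** and **A2**, and their statistical assumptions imply **A3**. The constant in $\lesssim$ depends only on $\Omega$ (hence on $d$), on $M$, and on $\kappa,L$ when these are assumed. It never depends on $p$ or $n$.

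### 2.1 Equivalence of the Two Objectives

**Theorem 1.** *Under **A1** and **A2**, every $\lambda\in\Delta^p$ satisfies*
$$\lambda^TA\lambda\ \le\ 2\big(G_\lambda(\mu_0)-G_\lambda(\nu_\lambda)\big)\ \le\ W_2^2(\mu_0,\nu_\lambda)\ \le\ C_\Omega\,(M/\kappa)^2\,\lambda^TA\lambda .$$

The first two inequalities are standard (compare Álvarez-Esteban et al., 2016; Chewi et al., 2020). The third is new. Since $\lambda^TA\lambda$ is the squared norm of the Wasserstein gradient of $G_\lambda$ at $\mu_0$, it gives a Polyak–Łojasiewicz inequality at every such $\mu_0$, however far from the model.

Entrywise errors of size $\eta$ change a quadratic form on $\Delta^p$ by at most $\eta$, so the following is immediate.

**Corollary 1.** *Assume **A1** and **A2**. If $\max_{i,j}|\hat A_{ij}-A_{ij}|\le\eta$ and $\hat\lambda$ minimizes $\lambda^T\hat A\lambda$ over $\Delta^p$, then*
$$W_2^2(\mu_0,\nu_{\hat\lambda})\le C_\Omega(M/\kappa)^2\Big(\min_{\lambda\in\Delta^p}W_2^2(\mu_0,\nu_\lambda)+2\eta\Big).$$

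### 2.2 Sparse Barycenters

For measures that may vanish on part of $\Omega$, we use the negative Sobolev norm
$$\|\sigma\|_{-1}\triangleq\sup\Big\{\int g\,d\sigma:\ g\in C_c^\infty(\mathbb R^d),\ \|\nabla g\|_{L^2(\mathbb R^d)}\le1\Big\}.$$
On $\mathcal P_M$ one has $W_1(\mu_0,\nu)\lesssim\|\mu_0-\nu\|_{-1}\lesssim W_2(\mu_0,\nu)$. Under **A2** the last two quantities are equivalent (Section S1).

**Theorem 2.** *Assume **A1** and let $\mu_0\in\operatorname{Bary}$. For every $k\ge1$ there is $\lambda\in\Delta^p$ with at most $k$ nonzero entries such that*
$$\|\mu_0-\nu_\lambda\|_{-1}\lesssim k^{-\frac12-\frac{\beta}{2d}},$$
*where $\beta=1$. If **A2** and **A3** hold, one may take $\beta=2$.*

Both exponents are optimal (end of Section S2.6).

## 3. Finite Sample Analysis and Minimax Rates

Let $d\ge3$ and $n,p\ge2$. The references are known, and we observe i.i.d. samples $X_1,\dots,X_n\sim\mu_0$. For $\beta\in\{1,2\}$ put
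$$m_\beta\triangleq\min\big\{p,\ \lceil n^{d/(2d-2+\beta)}\rceil\big\},\qquad \psi_\beta\triangleq\frac{m_\beta^{1/2-1/d}}{\sqrt n},\qquad \bar\psi_\beta\triangleq\psi_\beta\,(\log np)^{1/2-1/d}.$$
Let $\Gamma$ be the fundamental solution of $-\Delta$ on $\mathbb R^d$.

> **Algorithm 1** (Estimate $\mu_0$)
>
> **Input:** samples $X_1,\dots,X_n$ and a sparsity level $k\le p$.
>
> Let $\Lambda_k$ be the set of $\lambda\in\Delta^p$ with at most $k$ nonzero entries, all multiples of $1/(kn)$.
>
> **Return** $\hat\nu=\nu_{\hat\lambda}$, where $\hat\lambda$ minimizes over $\Lambda_k$
> $$\int(\Gamma*\nu_\lambda)\,d\nu_\lambda-\frac2n\sum_{j=1}^n(\Gamma*\nu_\lambda)(X_j).$$

**Theorem 3.** *Under **A1**, Algorithm 1 with $k=m_1$ satisfies*
$$\big(\mathbb E\|\hat\nu-\mu_0\|_{-1}^2\big)^{1/2}\le\min_{\lambda\in\Delta^p}\|\nu_\lambda-\mu_0\|_{-1}+C_{\Omega,M}\,\bar\psi_1 .$$
*In particular, if **A2** holds, then*
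$$\mathbb E\,W_2^2(\hat\nu,\mu_0)\lesssim\min_{\lambda\in\Delta^p}W_2^2(\nu_\lambda,\mu_0)+\bar\psi_1^2 .$$
*If $\mu_0\in\operatorname{Bary}$ and **A1**–**A3** hold, then $k=m_2$ gives $\mathbb E\,W_2^2(\hat\nu,\mu_0)\lesssim\bar\psi_2^2$.*

Define the minimax risk of the BCM by
$$\mathcal R_1\triangleq\sup_{\mu_1,\dots,\mu_p\in\mathcal P_M}\ \inf_{\hat\nu}\ \sup_{\mu_0\in\operatorname{Bary}}\mathbb E\,W_1(\hat\nu,\mu_0),$$
where the infimum runs over all estimators, which need not take values in $\operatorname{Bary}$. Define $\mathcal R_2$ in the same way, with loss $W_2$ and with $\mu_0$ also required to satisfy **A2** and **A3**.

**Theorem 4.** *Let $\Omega$ be a unit cube, and let $M,L\ge2$ and $\kappa\le1/2$. For $\beta\in\{1,2\}$,*
$$\psi_\beta\ \lesssim\ \mathcal R_\beta\ \lesssim\ \bar\psi_\beta .$$

Up to the logarithm, the rates are as follows.

| Setting | Threshold for $p$ | Below threshold | Above threshold |
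|---|---|---|---|
| **A1**, loss $W_1$ | $n^{d/(2d-1)}$ | $p^{1/2-1/d}n^{-1/2}$ | $n^{-(d+1)/(4d-2)}$ |
| **A1**–**A3**, loss $W_2$ | $n^{1/2}$ | $p^{1/2-1/d}n^{-1/2}$ | $n^{-(d+2)/(4d)}$ |

Past the threshold, further references cost only a logarithmic factor. The coordinates need not be identifiable.

## 4. Conclusion

Density bounds suffice to answer both questions of the introduction. The quadratic program approximates the projection onto the BCM within a constant factor. The model also removes the curse of dimensionality from the exponent of the estimation rate, even when there are far more references than samples.

**Future Work and Open Questions:** We have not removed the logarithm in Theorem 4, and our constants depend on $d$. The $W_2$ upper bounds use **A2**, and we have not determined the sharp $W_2$ rate without **A2**–**A3**. Algorithm 1 is an exhaustive search, and an efficient estimator with the same rates would be of interest.

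# Supplementary Material

## S1. Precise Statements of Technical Results

Write $q(x)=|x|^2/2$ and $P_t=e^{t\Delta}$. We identify measures with their densities.

For $\mu,\nu\in\mathcal P_M$ and $\sigma=\mu-\nu$, Plancherel's theorem gives $\|\sigma\|_{-1}^2=2\int_0^\infty\|P_t\sigma\|_2^2\,dt<\infty$. The Poincaré inequality and Sobolev extension from $\Omega$ give, for Lipschitz $g$,
$$\Big|\int g\,d\sigma\Big|\le C_\Omega\|\nabla g\|_{L^2(\Omega)}\|\sigma\|_{-1},\qquad\text{hence}\quad W_1(\mu,\nu)\le C_\Omega\|\sigma\|_{-1}.\tag{2}$$
Loeper (2006) proves $\|\sigma\|_{-1}\le\sqrt M\,W_2(\mu,\nu)$. Peyre (2018) proves $W_2(\mu,\nu)\le2\sup\{\int g\,d\sigma:\int|\nabla g|^2d\mu\le1\}$. With (2), this yields
$$W_2(\mu,\nu)\le C_\Omega\,\kappa^{-1/2}\|\sigma\|_{-1}\qquad\text{if }\mu\ge\kappa\text{ on }\Omega.\tag{3}$$

A *potential from $\nu$ to $\mu$* is a convex $\varphi:\mathbb R^d\to\mathbb R$ with all subgradients in $\Omega$ and $\nabla\varphi\#\nu=\mu$. Potentials exist by Brenier's theorem, and they satisfy $\nabla\varphi^*\#\mu=\nu$.

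A *slack* is a nonnegative function $s=q-V$ on $\mathbb R^d$, where $V$ is convex with all subgradients in $\Omega$. At a point of differentiability, $0\le s(x-\nabla s(x))\le s(x)-|\nabla s(x)|^2/2$. Consequently
$$\operatorname{dist}(\cdot,\Omega)\le|\nabla s|\le\sqrt{2s}\ \text{ a.e.},\qquad\sqrt{2s}\text{ is 1-Lipschitz}.\tag{4}$$

**Lemma 1.** *For each $\lambda\in\Delta^p$ we have $\nu_\lambda\in\mathcal P_M$. There are potentials $\varphi_i$ from $\nu_\lambda$ to $\mu_i$ such that $s=q-\sum_i\lambda_i\varphi_i$ is a slack vanishing $\nu_\lambda$-a.e.*

*Proof.* This is essentially known. By Agueh & Carlier (2011, Proposition 3.8 and Theorem 5.1), $\nu_\lambda$ is absolutely continuous. It is characterized by the existence of convex $f_i$, for $\lambda_i>0$, with $\nabla f_i\#\mu_i=\nu_\lambda$ and $\sum_i\lambda_if_i^*\le q$, with equality $\nu_\lambda$-a.e. It is supported in $\Omega$, since projection onto $\Omega$ does not increase $G_\lambda$.

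Put $\varphi_i(x)=\sup_{y\in\Omega}(x\cdot y-f_i(y))$. Then $\varphi_i\le f_i^*$, with equality $\nu_\lambda$-a.e. When $\lambda_i=0$, take any potential.

At $\nu_\lambda$-a.e. $x$, all $\varphi_i$ are twice differentiable and $s$ is minimal. Hence some $i$ has $\Delta\varphi_i(x)\le d$, and so $\det\nabla^2\varphi_i(x)\le1$. The Jacobian equation (McCann, 1997) gives $\nu_\lambda(x)=\mu_i(\nabla\varphi_i(x))\det\nabla^2\varphi_i(x)\le M$. ∎

All four theorems rest on the following new estimate.

**Proposition 1.** *Assume **A1**. Let $\lambda\in\Delta^p$ and let $\varphi_i'$ be potentials from $\mu_0$ to $\mu_i$. Suppose that*
$$\sum_i\lambda_i\varphi_i'=q-s'+u\quad\text{on }\Omega,$$
*where $s'$ is a slack vanishing $\mu_0$-a.e. Then*
$$\|\mu_0-\nu_\lambda\|_{-1}\le C_\Omega M\,\|\nabla u\|_{L^2(\Omega)}.$$

In particular, if $\varphi_i$ are the potentials of Lemma 1 for $\lambda$, then for all $\lambda'\in\Delta^p$,
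$$\|\nu_{\lambda'}-\nu_\lambda\|_{-1}\lesssim\Big\|\sum_i(\lambda_i'-\lambda_i)\nabla\varphi_i\Big\|_{L^2(\Omega)}\lesssim\|\lambda'-\lambda\|_1.\tag{5}$$

## S2. Proofs of Theoretical Results

### S2.1 Proof of Proposition 1

In this subsection, implicit constants depend only on $\Omega$.

Each reference controls $\mu_0-\nu_\lambda$ in a weighted norm (Lemma 2). Any single weight can be very large. However, the potentials average to nearly $q$, so at each location and scale most weights are moderate. Lemma 3 combines this information across scales without loss. Lemma 4 identifies the scale above which the error $u$ is harmless.

**Lemma 2.** *Let $\nu,\nu',\mu\in\mathcal P_M$, and let $\varphi,\varphi'$ be potentials from $\nu,\nu'$ to $\mu$. Put $a=\int(\varphi-\varphi')\,d(\nu'-\nu)$, and let $w(E)=|\partial(q+\varphi+\varphi')(E)|$ be the Monge–Ampère measure. Then $a\ge0$ and*
$$\Big(\int g\,d(\nu'-\nu)\Big)^2\le Ma\int|\nabla g|^2\,dw\qquad\text{for all }g\in C_c^1(\mathbb R^d).$$

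*Proof.* We interpolate potentials, as in Delalande & Mérigot (2023). First let $\varphi,\varphi'$ be any smooth strongly convex functions, and define $\nu,\nu'$ as the images of $\mu$ under their inverse gradients. Put $v=\varphi'-\varphi$, $\varphi_t=\varphi+tv$, $H_t=\nabla^2\varphi_t$ and $\nu_t=(\nabla\varphi_t)^{-1}\#\mu$. The point $(\nabla\varphi_t)^{-1}(y)$ moves with velocity $-H_t^{-1}\nabla v$, so
$$\int g\,d(\nu'-\nu)=-\int_0^1\!\!\int\nabla g^TH_t^{-1}\nabla v\,d\nu_t\,dt,\qquad a=\int_0^1\!\!\int\nabla v^TH_t^{-1}\nabla v\,d\nu_t\,dt.$$
Moreover $\nu_t\le M\det H_t$, and
$$(\det H_t)H_t^{-1}\preceq\det(I+H_t)\,I\preceq\det(I+H_0+H_1)\,I.$$
The Cauchy–Schwarz inequality proves the claim in this case.

For potentials, mollify at scale $\epsilon^2$ and add $\epsilon q$. Let $x_\epsilon(y)$ minimize $\varphi_\epsilon(x)-x\cdot y$. For $\mu$-a.e. $y$, the function $\varphi(x)-x\cdot y$ has the unique minimizer $x_0(y)=\nabla\varphi^*(y)\in\Omega$. Comparing values gives $q(x_\epsilon)\le q(x_0)+C\epsilon$. Hence $x_\epsilon\to x_0$ boundedly $\mu$-a.e., and likewise for $\varphi'$. Monge–Ampère measures converge weakly under locally uniform convergence of convex functions, so all terms pass to the limit. ∎

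**Lemma 3.** *Let $\omega_i\in L^\infty(\mathbb R^d)$ satisfy $\omega_i\ge1$ and*
$$\sum_i\lambda_i\Big(\frac1{|B|}\int_B\omega_i\Big)^{1/d}\le K\qquad\text{for every ball }B.$$
*Let $\sigma$ be a difference of two measures in $\mathcal P_M$. If $(\int g\,d\sigma)^2\le b_i\int|\nabla g|^2\omega_i$ for all $i$ and all $g\in C_c^\infty$, then $\|\sigma\|_{-1}^2\le C_{d,K}\sum_i\lambda_ib_i$.*

*Proof.* By the Riesz representation theorem, $\sigma=\operatorname{div}J_i$ with $\int|J_i|^2/\omega_i\le b_i$. In particular $J_i\in L^2$.

We use a Bellman function along the heat flow, a method employed by Petermichl & Volberg (2002). For $y\in\mathbb R$ and $v\ge1$, let $\gamma(v)=v+\sqrt v$ and $\mathcal B(y,v)=y^2/\gamma(v)$. With $\zeta=y\gamma'\eta/\gamma$, the Hessian form of $\mathcal B$ in direction $(\xi,\eta)$ is
$$\frac2\gamma(\xi-\zeta)^2-\frac{\gamma''}{\gamma'^2}\zeta^2\ \ge\ \frac{(\xi-\zeta)^2}{v}+\frac{\zeta^2}{9v^{3/2}}\ \ge\ \frac{\xi^2}{10v^{3/2}}.$$

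Let $J$ be a component of $J_i$. For $t>0$, all derivatives of $P_tJ$ are in $L^2$ and all derivatives of $P_t\omega_i$ are bounded. Integration by parts therefore gives
$$-\frac d{dt}\int\mathcal B(P_tJ,P_t\omega_i)\ge\frac1{10}\int\frac{|\nabla P_tJ|^2}{(P_t\omega_i)^{3/2}}.$$
By Jensen's inequality, $0\le\int\mathcal B(P_tJ,P_t\omega_i)\le\int J^2/\omega_i$. Integrate in $t$, sum over components, and use $P_t\sigma=\operatorname{div}P_tJ_i$:
$$\int_0^\infty\!\!\int\frac{|P_t\sigma|^2}{(P_t\omega_i)^{3/2}}\,dx\,dt\le10d\,b_i.\tag{6}$$

Gaussian decay bounds $P_t\omega_i(x)$ by a sum over $k\ge0$ of $c_k$ times the average of $\omega_i$ on $B(x,2^k\sqrt t)$, where $\sum_kc_k^{1/d}\le C_d$. Thus $\sum_i\lambda_i(P_t\omega_i)^{1/d}\le C_dK$ everywhere. By Jensen's inequality, $\sum_i\lambda_i(P_t\omega_i)^{-3/2}\ge(C_dK)^{-3d/2}$. Averaging (6) with weights $\lambda_i$ finishes the proof. ∎

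The next lemma is a variant of the $L^\infty$ estimate for monotone maps of Bouchitté et al. (2007).

**Lemma 4.** *Let $U$ be convex on $\mathbb R^d$ with subgradients in $\Omega$. Let $\rho\ge\operatorname{dist}(\cdot,\Omega)$ be 1-Lipschitz, and suppose $|\nabla U-\mathrm{Id}|\le\rho+e$ a.e. on $\Omega$, with $0\le e\in L^2(\Omega)$. Then there is a 1-Lipschitz $\delta_1\ge0$ with $\|\delta_1\|_{L^2(\mathbb R^d)}\lesssim\|e\|_{L^2(\Omega)}$ and $|\nabla U-\mathrm{Id}|\le100\rho+\delta_1$ a.e. on $\mathbb R^d$.*

*Proof.* Let $Z$ be the set of differentiability points $z$ with $b(z)\triangleq|\nabla U(z)-z|>100\rho(z)$. Fix $z\in Z$, and write $b=b(z)$ and $y=\nabla U(z)$. Let $z_0$ be the projection of $z$ onto $\Omega$. Then $|z-z_0|\le b/100$ and $b\le2\operatorname{diam}\Omega$. By convexity of $\Omega$, the set
$$E_z=\Omega\cap B\big(z_0+(y-z_0)/10,\ b/100\big)$$
has volume $\gtrsim b^d$.

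For $x\in E_z$, the vector $x-z$ is within $b/50$ of $(y-z)/10$. Hence $|x-z|\le0.12\,b$ and $(y-z)\cdot(x-z)\ge0.08\,b^2$. Monotonicity of $\nabla U$ gives
$$(\nabla U(x)-x)\cdot(x-z)\ge(y-x)\cdot(x-z)\ge0.06\,b^2,$$
so $|\nabla U(x)-x|\ge b/2$. Since $\rho(x)\le0.13\,b$, we have $e\ge b/3$ a.e. on $E_z$.

Put $\delta_1(x)=\sup_{z\in Z}(b(z)-|x-z|)_+$, or $\delta_1=0$ if $Z$ is empty. This function is 1-Lipschitz and dominates $b$ on $Z$. If $|x-z|<b(z)$, then $E_z\subset B(x,2b(z))$. Hence $\delta_1$ is at most a constant times the Hardy–Littlewood maximal function of $e\mathbf 1_\Omega$, and the $L^2$ bound follows. ∎

*Proof of Proposition 1.* Discard indices with $\lambda_i=0$. Let $\nu=\nu_\lambda$ and $\sigma=\mu_0-\nu$, and take $\varphi_i,s$ from Lemma 1. Let $a_i,w_i$ be given by Lemma 2 for the pair $\varphi_i,\varphi_i'$.

By (4), Lemma 4 applies with $U=\sum_i\lambda_i\varphi_i'$, $\rho=\sqrt{2s'}$ and $e=|\nabla u|$. For $\epsilon>0$, mollification gives a smooth, positive, 102-Lipschitz function $\delta$ with
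$$0\le\delta-\big(\sqrt{2s}+100\sqrt{2s'}+\delta_1\big)\le\epsilon .$$
Put $\Phi_i=\varphi_i+\varphi_i'$. The gradient of $\sum_i\lambda_i\Phi_i$ is within $\delta(x)$ of $2x$ at a.e. $x$. By continuity of $\delta$, the same holds for every subgradient at every $x$.

**Step 1: the weights are moderate on average above scale $\delta$.** Fix $x$ and $R\ge\delta(x)$. Choose $y_i\in\partial\Phi_i(x)$ and let $D_i(z)=\Phi_i(z)-\Phi_i(x)-y_i\cdot(z-x)\ge0$. If $y\in\partial\Phi_i(B(x,R))$, convexity gives
$$R|y-y_i|\le\max_{B(x,2R)}D_i\le\sum_vD_i(v),$$
where $v$ runs over the vertices of $x+[-2R,2R]^d$. The subgradient bound above gives $\sum_i\lambda_iD_i(v)\lesssim R^2$. Thus $\sum_i\lambda_i\operatorname{diam}\partial\Phi_i(B(x,R))\lesssim R$, and so
$$\sum_i\lambda_i\,w_i(B(x,R))^{1/d}\lesssim R.\tag{7}$$

**Step 2: averaging out the smaller scales.** Let $r=\delta/204$, which is $\frac12$-Lipschitz, and let $\mathcal E=\int\delta^2\,d(\mu_0+\nu)$. For $g\in C_c^\infty$, let $\tilde g(x)$ be the average of $g(x+r(x)z)$ over $|z|\le1$. Then $\tilde g\in C_c^\infty$.

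For $|z|\le1$, the map $x\mapsto x+r(x)z$ is a diffeomorphism whose Jacobian has norm at most $3/2$ and determinant at least $1/2$. Integrating $\nabla g$ along segments and using $\mu_0+\nu\le2M$, we get
$$\Big(\int(g-\tilde g)\,d\sigma\Big)^2\lesssim M\mathcal E\int|\nabla g|^2 .$$
By Jensen's inequality and Fubini's theorem,
$$\int|\nabla\tilde g|^2dw_i\lesssim\int|\nabla g|^2\tilde w_i,\qquad\tilde w_i(y)\triangleq\int\mathbf 1\{|x-y|\le r(x)\}\,r(x)^{-d}\,dw_i(x).$$
Apply Lemma 2 to $\tilde g$, and put $\omega_i=1+\tilde w_i$. This gives
$$\Big(\int g\,d\sigma\Big)^2\lesssim M(a_i+\mathcal E)\int|\nabla g|^2\omega_i .$$

Let $B=B(x_0,\ell)$ and $R=2\ell+\delta(x_0)$. If $B(x,r(x))$ meets $B$, the Lipschitz bound on $r$ gives $|x-x_0|\le R$ and $R\lesssim\max\{\ell,r(x)\}$. Since
$$\frac{|B\cap B(x,r(x))|}{|B|\,r(x)^d}\le\max\{\ell,r(x)\}^{-d},$$
the average of $\tilde w_i$ on $B$ is $\lesssim R^{-d}w_i(B(x_0,R))$. By (7), the ball condition of Lemma 3 holds with $K$ depending only on $d$. It also implies $\omega_i\le(K/\lambda_i)^d$ a.e. Therefore
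$$\|\sigma\|_{-1}^2\lesssim M\Big(\sum_i\lambda_ia_i+\mathcal E\Big).$$

**Step 3: conclusion.** We have $\mathcal E\lesssim\int(s+s')\,d(\mu_0+\nu)+M\|\nabla u\|^2_{L^2(\Omega)}+\epsilon^2$. Also $\sum_i\lambda_ia_i=\int(s'-s-u)\,d\sigma$. Since $s=0$ $\nu$-a.e. and $s'=0$ $\mu_0$-a.e., (2) gives
$$\sum_i\lambda_ia_i+\int(s+s')\,d(\mu_0+\nu)=-\int u\,d\sigma\lesssim\|\nabla u\|_{L^2(\Omega)}\|\sigma\|_{-1}.$$
Both terms on the left are nonnegative. Letting $\epsilon\to0$, we obtain
$$\|\sigma\|_{-1}^2\lesssim M\|\nabla u\|_{L^2(\Omega)}\|\sigma\|_{-1}+M^2\|\nabla u\|^2_{L^2(\Omega)},$$
which proves the proposition. ∎

### S2.2 Proof of Theorem 1

Let $\bar T=\sum_i\lambda_iT_i$, so that $\lambda^TA\lambda=\|\bar T-\mathrm{Id}\|^2_{L^2(\mu_0)}$. The first inequality follows from
$$2G_\lambda(\nu_\lambda)\le2G_\lambda(\bar T\#\mu_0)\le\sum_i\lambda_i\|T_i-\bar T\|^2_{L^2(\mu_0)}=2G_\lambda(\mu_0)-\lambda^TA\lambda .$$

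Let $(X,Y)$ be an optimal coupling of $\mu_0$ and $\nu_\lambda$. Lemma 1 gives $\sum_i\lambda_i\nabla\varphi_i(Y)=Y$ a.s. The second inequality follows from
$$2G_\lambda(\mu_0)\le\sum_i\lambda_i\mathbb E|X-\nabla\varphi_i(Y)|^2=W_2^2(\mu_0,\nu_\lambda)+2G_\lambda(\nu_\lambda).$$

For the third, note that $s'=\frac12\operatorname{dist}(\cdot,\Omega)^2$ is a slack, because $q(x)-s'(x)=\sup_{y\in\Omega}(x\cdot y-q(y))$. Proposition 1 applies with $\nabla u=\bar T-\mathrm{Id}$ on $\Omega$, and **A2** gives $\|\nabla u\|^2_{L^2(\Omega)}\le\kappa^{-1}\lambda^TA\lambda$. Now use (3). ∎

### S2.3 Proof of Theorem 2

Write $\mu_0=\nu_{\lambda^0}$ and $v_i=\nabla\varphi_i$, with the potentials of Lemma 1. By (5), it suffices to approximate $\sum_i\lambda^0_iv_i$ in $L^2(\Omega)$. We reduce the support repeatedly, in the spirit of Matoušek (1996).

Let $\Pi$ be the orthogonal projection onto vector fields that are constant on the cells of a grid of mesh $h\le1$. Its rank is $\lesssim h^{-d}$, and
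$$\|v_i-\Pi v_i\|^2_{L^2(\Omega)}\lesssim h^\beta .$$
For $\beta=2$ this follows from **A2**–**A3**. For $\beta=1$, the field $v_i$ is bounded. Its total variation on a fixed box is controlled by the mass of $\Delta\varphi_i$ there, which is $\lesssim1$ by the divergence theorem. The $L^1$ Poincaré inequality on each cell then gives the bound.

Suppose $\lambda$ has $m$ nonzero entries, with $m$ larger than a constant $m_0$. Choose $h\asymp m^{-1/d}$ so that $\operatorname{rank}\Pi\le m/16$. Let $I$ index the $\lfloor m/2\rfloor$ smallest positive entries, each of which is at most $2/m$. The Gram matrix of $(v_i-\Pi v_i)_{i\in I}$ has trace $\lesssim mh^\beta$, so at most $m/16$ of its eigenvalues exceed $Ch^\beta$.

Let $S\subset\mathbb R^I$ consist of the vectors $z$ that are orthogonal to the corresponding eigenvectors and satisfy $\sum z_i=0$ and $\sum z_i\Pi v_i=0$. Then $\dim S\ge m/4$. A vertex $z$ of the polytope $\{z\in S:|z_i|\le\lambda_i\}$ has $|z_i|=\lambda_i$ for at least $m/4$ indices. After replacing $z$ by $-z$ if necessary, $\lambda+z\in\Delta^p$ has at most $7m/8$ nonzero entries, and
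$$\Big\|\sum_iz_iv_i\Big\|_{L^2(\Omega)}\lesssim h^{\beta/2}|z|\lesssim m^{-\frac12-\frac\beta{2d}}.$$

Start from $\lambda^0$ and repeat until at most $k$ entries remain. The errors are dominated by a geometric series with sum $\lesssim k^{-1/2-\beta/(2d)}$. For $k<m_0$, the theorem follows directly from (5). ∎

### S2.4 Proof of Theorem 3

Put $D=k\log(np)$, so that $\log|\Lambda_k|\lesssim D$. Put $t_0=D^{-2/d}$ and $\psi^2=t_0D/n$. Let $\nu^*$ be a point of $\{\nu_\lambda:\lambda\in\Lambda_k\}$ closest to $\mu_0$ in $\|\cdot\|_{-1}$. Write $y=\|\nu^*-\mu_0\|_{-1}$, $x=\|\hat\nu-\mu_0\|_{-1}$ and $Z=\frac1n\sum_j\delta_{X_j}-\mu_0$.

The inner product of $\|\cdot\|_{-1}$ is $\langle\sigma,\sigma'\rangle_{-1}=\int(\Gamma*\sigma)\,d\sigma'$. The definition of $\hat\nu$ therefore gives
$$x^2-y^2\le2\int\Gamma*(\hat\nu-\nu^*)\,dZ .$$
For $\sigma=\nu_\lambda-\nu^*$ with $\lambda\in\Lambda_k$, split
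$$\Gamma*\sigma=P_{t_0}(\Gamma*\sigma)+f_\sigma,\qquad f_\sigma=\int_0^{t_0}P_t\sigma\,dt .$$

The first part contributes $\langle P_{t_0}Z,\sigma\rangle_{-1}\le\|P_{t_0}Z\|_{-1}\|\sigma\|_{-1}$. The heat kernel at time $t_0$ has squared norm $c_dt_0^{1-d/2}$. By independence, $\mathbb E\|P_{t_0}Z\|_{-1}^2\le c_dt_0^{1-d/2}/n=c_d\psi^2$.

For the second part, $\|f_\sigma\|_\infty\le Mt_0$, and Plancherel's theorem gives $\|f_\sigma\|_2^2\le t_0\|\sigma\|_{-1}^2$. So $\bar f_\sigma=f_\sigma/(\|\sigma\|_{-1}+\psi)$ is bounded by $Mt_0/\psi$ and has variance at most $Mt_0$ under $\mu_0$. Bernstein's inequality and a union bound give
$$\Big(\mathbb E\max_\sigma\Big|\int\bar f_\sigma\,dZ\Big|^2\Big)^{1/2}\lesssim\sqrt{\frac{t_0D}n}+\frac{t_0D}{\psi n}=2\psi .$$

Consequently $x^2-y^2\le2\xi\,(x+y+\psi)$ for a random variable $\xi\ge0$ with $\mathbb E\xi^2\lesssim\psi^2$. Either $x\le\psi$, or division by $x+y$ gives $x\le y+4\xi$. Thus $(\mathbb Ex^2)^{1/2}\le y+C\psi$.

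Now take $k=m_\beta$, so that $\psi=\bar\psi_\beta$. If $k=p$, no sparsification is needed. Otherwise $k\ge n^{d/(2d-2+\beta)}$, and Theorem 2, applied to the barycenter closest to $\mu_0$, costs $\lesssim k^{-1/2-\beta/(2d)}\le\psi_\beta$. Rounding a $k$-sparse vector into $\Lambda_k$ costs $\lesssim1/n$ by (5). Hence $y\le\min_\lambda\|\nu_\lambda-\mu_0\|_{-1}+C\psi_\beta$. The $W_2$ statements follow from (3) and Loeper's inequality. ∎

### S2.5 Dictionaries for the Lower Bound

From now on $\Omega=[-\frac12,\frac12]^d$, constants depend only on $d$, and $\mu_1$ is uniform on $\Omega$.

**Lemma 5.** *Let $\beta\in\{1,2\}$ and let $h$ be a sufficiently small power of $1/2$. There are $N\asymp h^{-d}$, functions $u_1,\dots,u_N\in C_c^\infty(\operatorname{int}\Omega)$, and functions $\varphi_1=q,\varphi_2,\dots,\varphi_{2N+1}\in q+C_c^\infty(\operatorname{int}\Omega)$ such that:*

1. *$\nabla^2\varphi_i\succeq(1-\frac1{4d})I$ and $\Delta\nabla^2\varphi_i\preceq Ch^{-2}\nabla^2\varphi_i$.*
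2. *$\|\nabla u_j\|_2\gtrsim1$, $\ \|\sum_jz_j\nabla u_j\|_2\lesssim|z|$ for all $z$, and $\sum_j(|\nabla u_j|^2+h^4|\nabla\Delta u_j|^2)\lesssim N$ pointwise.*
3. *For $0<\varepsilon\le ch^{\beta/2}N^{-1/2}$ and $\tau\in\{\pm1\}^N$, some $\lambda\in\Delta^{2N+1}$ with $\lambda_1=\frac12$ satisfies*
$$\sum_i\lambda_i\varphi_i=q+u_\tau,\qquad u_\tau\triangleq\varepsilon N^{-1/2}\sum_j\tau_ju_j .$$

*The references $\mu_i=\nabla\varphi_i\#\mu_1$ belong to $\mathcal P_2$. For $\beta=2$, all their barycenters satisfy **A2**–**A3** with $\kappa=\frac12$ and $L=2$.*

*Proof.* Property 1 makes $\nabla\varphi_i$ a diffeomorphism of $\Omega$ with Jacobian determinant at least $1/2$. Hence it implies $\mu_i\in\mathcal P_2$.

**The case $\beta=2$.** Divide $\Omega$ into $N=h^{-d}$ cubes with centers $x_j$. Fix a nonzero smooth $b$ supported in $B(0,1/3)$ with $\|\nabla^2b\|\le1/(4d)$, and let $b_j(x)=h^2b((x-x_j)/h)$. Let $H$ be an $N\times N$ Hadamard matrix. Take the $2N$ functions $q\pm\sum_jH_{ij}b_j$, and put $u_j=\sqrt N\,b_j/h$.

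Properties 1 and 2 follow from disjointness of the supports. The vector $z=\varepsilon H\tau/(hN)$ satisfies $H^Tz=\varepsilon\tau/h$ and $\|z\|_1\le\varepsilon\sqrt N/h\le\frac12$. Give the $i$th pair weights with difference $z_i$, the total over all pairs being $\frac12$. This proves property 3.

For any $\lambda$, let $\Phi=\sum_i\lambda_i\varphi_i$. At each point, the Hessians of $\Phi$ and of all $\varphi_i$ have the form $I+t\nabla^2b_j$ with $|t|\le1$, so they commute. Thus $\nabla\varphi_i\circ(\nabla\Phi)^{-1}$ has a symmetric positive definite Jacobian of norm at most 2, and is the gradient of a convex function. These maps average to the identity on $\mathbb R^d$. By the characterization in the proof of Lemma 1, $\nu_\lambda=\nabla\Phi\#\mu_1$. Its density is at least $1/2$, so **A2**–**A3** hold.

**The case $\beta=1$.** Fix a smooth $0\le\chi\le1$ that equals 1 on $B(0,1/4)$ and is supported in $B(0,1/3)$. Let $\Theta$ be an $h$-separated set of $\asymp h^{1-d}$ unit vectors with pairwise nonnegative inner products. Enumerate $\Theta\times(h\mathbb Z\cap[-\frac18,\frac18])$ as $(\theta_j,t_j)_{j\le N}$, and put $\ell_j(x)=(\theta_j\cdot x-t_j)/h$.

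Let $F(t)=\sqrt{1+t^2}$. Let $f=f_0^{(d)}$ for a nonzero $f_0\in C_c^\infty(-1,1)$, scaled so that $|f''|\le F''/2$, and write $F_\pm=F\pm f$. For a small constant $\alpha>0$, set
$$\bar v=\frac1N\sum_jh\chi F(\ell_j),\qquad\varphi_{j,\pm}=q+\alpha\big(h\chi F_\pm(\ell_j)-\bar v\big),\qquad u_j=\sqrt h\,\chi f(\ell_j).$$

Summing over offsets gives $N^{-1}\sum_jF''(\ell_j)\lesssim h$. Also $|F^{(4)}|,|F_\pm^{(4)}|\lesssim F''$. Hence $\nabla^2\bar v=O(1)$ and $\Delta\nabla^2\bar v=O(h^{-2})$, and
$$\nabla^2\varphi_{j,\pm}=I+\alpha h^{-1}\chi F_\pm''(\ell_j)\theta_j\theta_j^T+O(\alpha),$$
$$\Delta\nabla^2\varphi_{j,\pm}=\alpha h^{-3}\chi F_\pm^{(4)}(\ell_j)\theta_j\theta_j^T+O(h^{-2}).$$
Since $F_\pm''\ge F''/2$, property 1 follows. For $0<a\le1$, the weights $(1\pm a\tau_j)/(4N)$ give property 3 with $\varepsilon=\frac12\alpha a\sqrt{h/N}$.

The function $u_j$ is supported in the slab $S_j=\Omega\cap\{|\ell_j|<1\}$, and each point lies in $\lesssim h^{1-d}$ slabs. This gives the pointwise bound in property 2, and direct computation gives $\|\nabla u_j\|_2\gtrsim1$.

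Finally, $\langle\nabla u_j,\nabla u_k\rangle$ is a sum of four terms $h^{-1}\int g\,f_1(\ell_j)f_2(\ell_k)$, where $f_1,f_2\in\{f,f'\}$ and $g\in C_c^\infty(\operatorname{int}\Omega)$ has uniformly bounded derivatives. Let $\vartheta$ be the angle between $\theta_j$ and $\theta_k$. If $\vartheta>0$, integrate by parts $d$ times along a unit vector $e\perp\theta_k$ with $e\cdot\theta_j=\sin\vartheta$. In all cases,
$$|\langle\nabla u_j,\nabla u_k\rangle|\lesssim(1+\vartheta/h)^{-d}\,h^{-1}|S_j\cap S_k|.$$
For fixed $\theta_k$, the volumes sum to at most $2|S_j|\lesssim h$. The factors $(1+\vartheta/h)^{-d}$ have bounded sum over $\Theta$. The Gram matrix therefore has bounded absolute row sums, which completes property 2. ∎

### S2.6 Proof of Theorem 4

The upper bounds follow from Theorem 3 and (2). Since $W_1\le W_2$, it suffices to prove both lower bounds in $W_1$. A dictionary can be padded to size $p$ by repetition.

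Suppose first that $m_\beta$ exceeds a large constant. Apply Lemma 5 with $N\asymp m_\beta$ and $2N+1\le m_\beta$, and put
$$\varepsilon=c_0h\sqrt{N/n}\asymp c_0\psi_\beta .$$
Since $N\lesssim n^{d/(2d-2+\beta)}$, property 3 applies when $c_0$ is small. No constant below depends on $c_0$. Let $\nu_\tau$ be the barycenter with the weights of property 3, and let $\sigma_\tau=\nu_\tau-\mu_1$.

By property 2, $\|\nabla u_\tau\|_2^2$ is always $\lesssim\varepsilon^2$, and its mean over uniform signs is $\gtrsim\varepsilon^2$. So it is $\gtrsim\varepsilon^2$ for a fixed fraction of signs. The Khintchine and Markov inequalities then give a set $\mathcal T$ of $\gtrsim2^N$ sign vectors on which
$$\|\nabla u_\tau\|_2\gtrsim\varepsilon,\qquad\|\nabla u_\tau\|_4\lesssim\varepsilon,\qquad\|\nabla\Delta u_\tau\|_2\lesssim\varepsilon/h^2 .$$

**Step 1: energy bounds.** With $v_i=\varphi_i-q$, the Bregman divergence of $\varphi_i$ is
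$$\begin{aligned}D_i(x,x')&=\varphi_i(x)-\varphi_i(x')-\nabla\varphi_i(x')\cdot(x-x')\\&=\tfrac12|x-\nabla\varphi_i(x')|^2+v_i(x)-v_i(x')-\tfrac12|\nabla v_i(x')|^2 .\end{aligned}\tag{8}$$
Let $\mathcal C_i(\nu)\ge0$ be the least value of $\mathbb ED_i(X,X')$ over couplings of $X\sim\nu$ and $X'\sim\mu_1$. Integrating (8) gives
$$G_\lambda(\nu)-G_\lambda(\mu_1)=\sum_i\lambda_i\mathcal C_i(\nu)-\int u_\tau\,d(\nu-\mu_1).\tag{9}$$
Apply Theorem 1 with $\mu_0=\mu_1$, for which $\lambda^TA\lambda=\|\nabla u_\tau\|_2^2$. With Loeper's inequality and (9), it yields
$$\|\sigma_\tau\|_{-1}\lesssim\varepsilon,\qquad\tfrac12\|\nabla u_\tau\|_2^2+\sum_i\lambda_i\mathcal C_i(\nu_\tau)\le\int u_\tau\,d\sigma_\tau\lesssim\varepsilon^2 .\tag{10}$$

**Step 2: relative entropy.** We show that $\mathrm{KL}(\nu_\tau\|\mu_1)\lesssim\varepsilon^2/h^2$ for $\tau\in\mathcal T$. We test the minimality of $\nu_\tau$ against the heat flow, following the flow interchange method of Matthes et al. (2009).

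Let $R:\mathbb R^d\to\Omega$ be the 1-Lipschitz folding map generated by reflections in the faces of $\Omega$. Let $\tilde\varphi_i=q+v_i\circ R$. This function is smooth and satisfies property 1 on $\mathbb R^d$. Also $R\circ\nabla\tilde\varphi_i=\nabla\varphi_i\circ R$, because $\nabla\varphi_i$ preserves $\Omega$. By (8), the Bregman divergence $\tilde D_i$ of $\tilde\varphi_i$ therefore satisfies $D_i(Rx,Rx')\le\tilde D_i(x,x')$.

Let $(X,X')$ be optimal for $\mathcal C_i(\nu_\tau)$, and let $\zeta\sim\mathcal N(0,2tI)$ be independent of it. The law $\nu^t$ of $R(X+\zeta)$ is the Neumann heat flow of $\nu_\tau$, while $R(X'+\zeta)\sim\mu_1$. The expectation $\mathbb E\tilde D_i(x+\zeta,x'+\zeta)$ is the Bregman divergence of $P_t\tilde\varphi_i$. Property 1 and Grönwall's inequality give $\nabla^2P_t\tilde\varphi_i\preceq e^{Ct/h^2}\nabla^2\tilde\varphi_i$. Hence
$$\mathcal C_i(\nu^t)\le e^{Ct/h^2}\mathcal C_i(\nu_\tau).$$

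For $i=1$ we have $\mathcal C_1=\frac12W_2^2(\cdot,\mu_1)$. The evolution variational inequality for the heat flow on a convex domain (Ambrosio et al., 2005, Chapter 11) gives the stronger bound
$$\mathcal C_1(\nu^t)\le\mathcal C_1(\nu_\tau)-t\,\mathrm{KL}(\nu^t\|\mu_1).$$
Since $G_\lambda(\nu^t)\ge G_\lambda(\nu_\tau)$ and $\lambda_1=\frac12$, identity (9) implies
$$\frac t2\,\mathrm{KL}(\nu^t\|\mu_1)\le(e^{Ct/h^2}-1)\sum_i\lambda_i\mathcal C_i(\nu_\tau)-\int u_\tau\,d(\nu^t-\nu_\tau).$$
Divide by $t$ and let $t\downarrow0$. Lower semicontinuity of the entropy, (10), and $\int\Delta u_\tau\,d\mu_1=0$ give
$$\mathrm{KL}(\nu_\tau\|\mu_1)\lesssim\frac{\varepsilon^2}{h^2}+\Big|\int\Delta u_\tau\,d\sigma_\tau\Big|\lesssim\frac{\varepsilon^2}{h^2}=\frac{c_0^2N}n.\tag{11}$$

**Step 3: separation.** Lipschitz truncation (Acerbi & Fusco, 1984) provides, for $u\in C_c^\infty$ and $\Lambda>0$, a $C\Lambda$-Lipschitz function $g$ equal to $u$ wherever the maximal function of $|\nabla u|$ is at most $\Lambda$. The $L^4$ maximal inequality then gives $\|\nabla(u-g)\|_2\lesssim\|\nabla u\|_4^2/\Lambda$. Take $u=u_\tau$ and $\Lambda=K\varepsilon$. By (2) and (10), for $\tau,\tau'\in\mathcal T$,
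$$\int u_\tau\,d(\sigma_\tau-\sigma_{\tau'})\lesssim K\varepsilon\,W_1(\nu_\tau,\nu_{\tau'})+\varepsilon^2/K .$$
Also $\int u_\tau\,d\sigma_\tau\gtrsim\varepsilon^2$ by (10). Fixing $K$ large, we find $c_1,c_2>0$ such that
$$W_1(\nu_\tau,\nu_{\tau'})\le c_1\varepsilon\quad\Longrightarrow\quad\int u_\tau\,d\sigma_{\tau'}\ge c_2\varepsilon^2 .$$

Fix $\tau'$ and put $y_j=\int u_j\,d\sigma_{\tau'}$. Property 2 gives $|y|^2=\int\sum_jy_ju_j\,d\sigma_{\tau'}\lesssim|y|\varepsilon$, so $|y|\lesssim\varepsilon$. The conclusion of the implication reads $\sum_j\tau_jy_j\ge c_2\varepsilon\sqrt N$. By Hoeffding's inequality, it holds for at most $2^Ne^{-c_3N}$ sign vectors $\tau$. Greedy selection from $\mathcal T$ thus produces $\gtrsim e^{c_3N}$ barycenters that are pairwise $c_1\varepsilon$-separated in $W_1$.

**Step 4: testing.** By (11), the mutual information between a uniformly chosen member of this family and $n$ samples from it is at most $Cc_0^2N$. For small $c_0$ and large $N$, Fano's inequality shows that every test errs with probability at least $1/2$. Every estimator therefore has worst-case risk at least $c_1\varepsilon/4$, which is of order $\psi_\beta$.

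If $m_\beta$ is bounded, then $\psi_\beta\asymp n^{-1/2}$. Use the two references $\mu_1$ and $(\mathrm{Id}+\nabla b)\#\mu_1$, with $b$ as in Lemma 5. Their barycenters $(\mathrm{Id}+t\nabla b)\#\mu_1$ satisfy **A2**–**A3**. They have relative entropy $\lesssim t^2$ with respect to $\mu_1$, and testing against $b$ shows that their $W_1$ distance from $\mu_1$ is $\gtrsim t$. Le Cam's two-point method with $t\asymp n^{-1/2}$ completes the proof. ∎

**Optimality in Theorem 2.** Steps 1 and 3 hold for the largest $\varepsilon$ allowed by property 3, namely $\varepsilon\asymp N^{-1/2-\beta/(2d)}$. By (5), the $k$-sparse barycenters of this dictionary have a $(c_1\varepsilon/8)$-net in $W_1$ of size $e^{Ck\log N}$. If they approximate all barycenters within $c_1\varepsilon/8$, Step 3 forces $k\gtrsim N/\log N$. Neither exponent in Theorem 2 can therefore be improved.
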